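# LADDER: Exact Gradient Alignment with Optimal Label Complexity for Preference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng et al. (2025) showed that their sampler T-PILAF aligns the gradient of the preference loss with the gradient of the oracle objective. Their alignment has a second-order error, and its label cost is an exponential moment of the reward. We give a sequential scheme, LADDER, whose alignment is exact for every policy and every Bradley–Terry reward. It finds responses of intermediate quality and compares through them, with no prior knowledge of the reward. Its label cost is governed by a shortest-path quantity $\Lambda^2$ and, at high precision, is optimal up to a universal constant. For unimodal rewards in $[-R,R]$ the cost is $\widetilde O(R^2)$, where T-PILAF can need $e^{2R}/\mathrm{poly}(R)$ labels. A one-label variant replaces the exponential moment by $\Lambda^2$ in the value gap of standard DPO. In the worst case over policy classes, no adaptive method can go below $(\Lambda-2)_+^2$.

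## 1 Introduction

Reinforcement learning from human feedback (RLHF) seeks a policy that maximizes a KL-regularized oracle reward, which is seen only through pairwise labels. Labels are expensive, so the choice of pairs matters.

The main theorem of Feng et al. (2025) concerns Direct Preference Optimization (DPO; Rafailov et al., 2023) with their sampler T-PILAF. It relates the loss $\mathcal L$ to the oracle objective $J$:

$$\nabla\mathcal L(\theta)=-\frac{\beta}{\bar Z}\,\nabla J(\pi_\theta)+T_2 .\tag{1}$$

The error $T_2$ is quadratic in the reward misfit. It need not be small early in training, or ever if the policy class is misspecified. The factor $\bar Z$, which also controls their statistical guarantee, can be exponential in the reward range.

This paper removes $T_2$ and replaces $\bar Z$ by the optimal quantity. A comparison between a very good and a very bad response carries almost no information. Reward differences add along a chain, however, so a large difference can be measured through several small ones. The difficulty is to find the chain from noisy labels without introducing bias, when one mistaken link can cost exponentially many labels.

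Our contributions are the following.

- *(Exact alignment)* LADDER satisfies $\nabla\mathcal L=-\beta\nabla J$, without realizability, a pilot estimate or a reward bound. Its cost never exceeds the order of $\bar Z$ at the true reward, and can be exponentially smaller (Theorem 4.1, Corollary 4.2).
- *(Sharper statistics)* A variant with one label per pair and the ordinary DPO loss replaces $2\bar Z$ by $\Lambda^2\le2\bar Z$ in the value gap (Theorem 4.5).
- *(Optimality)* We prove matching lower bounds for all adaptive schemes and every reward distribution (Theorems 4.3 and 4.6). The statistical constant is sharp as $\Lambda\to\infty$.

### 1.1 Related Work

**Gradient alignment.** Shi et al. (2024) and Feng et al. (2025) introduced tilted samplers for online DPO. Shi et al. (2025) note that the second-order deviation can be substantial, and show that PILAF can miss the best policy in a misspecified class. Regression on reward differences, which we use, appears in REBEL (Gao et al., 2024).

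**Unbiased estimation from comparisons.** Inverse binomial sampling goes back to DeGroot (1959). Chayti et al. (2026) estimate a reward difference without bias by repeating one comparison until its outcome changes. Their estimator is our primitive. Applied directly to the sampled pair, it already removes $T_2$, at a cost of order $\bar Z$. The new content of Theorem 4.1 is exactness at the optimal cost.

**Choosing pairs.** Han et al. (2026) bound the DPO value gap above and below by a feature-dependent trace criterion. The ratio of their bounds depends on the model's boundedness constants, so it leaves open the dependence on the reward scale. Chen et al. (2025) obtain polynomial dependence on the reward range for the unregularized reward, at rate $n^{-1/2}$ with vanishing $\beta$. Here $\beta$ is fixed and the rate is $1/n$.

**Chains of comparisons.** Xu (2019) uses shortest paths to design networks of difference measurements with known variances. Chierichetti et al. (2026) sort and cluster a given list of items to learn logit weights approximately. Olesker-Taylor and Zanetti (2024) design tournaments through fastest-mixing Markov chains. Our statistical upper bound adapts the path method of Diaconis and Stroock (1991). Our lower bounds combine the van Trees inequality (Gill and Levit, 1995) with Lipschitz test functions, in the spirit of the duality of Sun et al. (2006).

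## 2 Problem Setup and Motivation

### 2.1 Preferences and the Oracle Objective

Prompts $x\sim\rho$ and responses $y$ range over finite sets, with at least two responses. No universal constant below depends on the sizes of these sets. The reference policy $\pi_{\rm ref}$ and the differentiable policies $\pi_\theta$, $\theta\in\mathbb R^d$, have full support.

For a pair $(a,b)$ write $\Delta f=f(x,a)-f(x,b)$. Each query returns an independent label that prefers $a$ with probability $\sigma(\Delta r^\star)$, where $\sigma(t)=1/(1+e^{-t})$. A pair may be queried repeatedly. Set

$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r^\star(x,y)]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad r_\theta=\beta\log\frac{\pi_\theta}{\pi_{\rm ref}},\qquad \Sigma_\theta=\mathbb E_x\mathrm{Cov}_{\pi_\theta}[\nabla r_\theta].$$

The maximizer is $\pi^\star\propto\pi_{\rm ref}e^{r^\star/\beta}$, and $J(\pi^\star)-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)$. Since $J(\pi_\theta)=\mathbb E_{\pi_\theta}[r^\star-r_\theta]$ and the score $\nabla r_\theta/\beta$ has mean zero,

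$$\beta\nabla J(\pi_\theta)=\mathbb E_x\mathrm{Cov}_{\pi_\theta}[r^\star-r_\theta,\nabla r_\theta]=\mathbb E[g^\circ],\qquad g^\circ:=\tfrac12(\Delta r^\star-\Delta r_\theta)\,\Delta\nabla r_\theta ,\tag{2}$$

where $a,b\sim\pi_\theta(\cdot|x)$ are independent (Feng et al., 2025, Lemma B.2). A learner who could read the true rewards would use $g^\circ$. Throughout, $C$ denotes a universal constant that may change from line to line.

### 2.2 The Guarantees of T-PILAF

For a policy $\pi$ and a reward $r$, let $\bar Z(\pi,r)=1+\mathbb E\,e^{\Delta r}$, with $x\sim\rho$ and independent $a,b\sim\pi$. The factor in (1) is $\bar Z(\pi_\theta,r_\theta)$.

This factor is a real cost. Take one prompt and $\pi_\theta=\pi^\star$. The symmetrized pair density of T-PILAF is $\pi^\star(a)\pi^\star(b)/\{2\bar Z\sigma'(\Delta r^\star)\}$, so one label has Fisher information exactly $\Sigma_\theta/\bar Z$. Two consequences follow.

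- Its rescaled gradient needs $2\bar Z/v$ labels to reach mean squared error $\frac v2\operatorname{tr}\Sigma_\theta$.
- For every regular policy class, Theorem C.1 gives

$$n\{J(\pi^\star)-J(\hat\pi)\}\ \Rightarrow\ \frac{2\bar Z}{4\beta}\,\chi^2_d .\tag{3}$$

### 2.3 Motivation: Comparing Through Intermediate Responses

With $m$ labels, a reward gap $t$ can be measured with asymptotic standard error $h(t)/\sqrt m$, where

$$h(t):=\sigma'(t)^{-1/2}=2\cosh(t/2).$$

Let $c_\star=\min_{t>0}h(t)/t\approx1.509$. We use the elementary bounds

$$\max\{2,\ c_\star|t|,\ e^{|t|/2}\}\le h(t)\le2e^{|t|/2},\qquad h(t+s)\le e^{|s|/2}h(t).\tag{4}$$

Fix a prompt. A *route* from $b$ to $a$ is a sequence of responses $b=z_0,\dots,z_k=a$. Its $i$-th edge has length $h_i=h(r(z_i)-r(z_{i-1}))$. Let $\ell_r(x,a,b)$ be the least total length of a route, with $\ell_r(x,a,a)=0$. Define

$$\Lambda(\pi,r)^2=\mathbb E_{x\sim\rho,\ a,b\sim\pi}\big[\ell_r(x,a,b)^2\big],\qquad \underline\Lambda=\max\Big\{\Lambda-2,\ \frac{\Lambda}{1+\sqrt2}\Big\},\qquad V(\pi,r)=\mathbb E_x\mathrm{Var}_\pi[r].$$

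**Lemma 2.1.** *We always have $2c_\star^2V\le\Lambda^2\le2\bar Z$. If consecutive reward values at each prompt differ by at most $\gamma$, then for every $t>0$,*

$$\ell_r\le h(t+\gamma)\,(1+|\Delta r|/t).\tag{5}$$

*In particular, $\Lambda^2/(2c_\star^2V)\to1$ when $\gamma\to0$ and $V\to\infty$.*

**Example.** If $r$ is uniform on $\{-R,\dots,R\}$ under $\pi$, then $\Lambda^2\asymp R^2$, whereas $\bar Z\ge e^{2R}/(2R+1)^2$.

## 3 LADDER: Sampling Schemes

**The primitive.** To estimate $r^\star(z)-r^\star(z')$, compare the two responses until each has won. Let $A$ and $A'$ be the times of the first wins of $z$ and $z'$. The *run-length estimate* is $X=H_{A'-1}-H_{A-1}$, where $H_m=\sum_{j=1}^m1/j$.

**LADDER.** Fix a noise level $v\in(0,1]$. Draw $x\sim\rho$ and independent $a,b\sim\pi_\theta(\cdot|x)$. If $a=b$, return $\hat\Delta=0$. Otherwise run rounds $n=1,2,4,\dots$, using fresh labels and draws in every step.

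1. **Build.** A *test* of $z$ against $u$ requests $L_n=\lceil128\log(32n)\rceil$ labels. It reports *above* if $z$ wins more than $4/5$ of them, *below* if $z$ wins fewer than $1/5$, and *near* otherwise.
   - If $L_n>n$, the ladder is the single edge $(b,a)$. Otherwise test $a$ against $b$, and again use the single edge if the report is *near*.
   - In the remaining case, list $a$ and $b$ in the reported order. Repeatedly draw $z\sim\pi_\theta(\cdot|x)$ and locate it in the list by binary search with tests. Discard $z$ if a test reports *near* or if $z$ falls beyond either end. Otherwise insert it.
   - Stop when one more test would take this step past $n$ labels. Read the list as a route $b=z_0,\dots,z_k=a$.

2. **Probe.** On each edge $i$, request labels two at a time until the two disagree. Let $G_i$ be the number of couples used, and let $W=\sum_i\sqrt{G_i}$. If $W^2>vn$, go to the next round. Since $W^2\ge\sum_iG_i$, an unfinished probe is abandoned after $n$ couples in total.

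3. **Measure.** On each edge $i$, average $m_i=\lceil4W/(v\sqrt{G_i})\rceil$ run-length estimates of $r^\star(z_i)-r^\star(z_{i-1})$. Return the sum $\hat\Delta$ of these averages.

The loss and its negative gradient are

$$\hat{\mathcal L}(\theta)=\tfrac14(\hat\Delta-\Delta r_\theta)^2,\qquad \hat g=\tfrac12(\hat\Delta-\Delta r_\theta)\,\Delta\nabla r_\theta .$$

Let $\mathcal L=\mathbb E\hat{\mathcal L}$. As in (1), the sampling distribution is held fixed when differentiating. Let $N$ be the total number of labels. The number of extra draws is at most $N$.

**P-LADDER.** Like T-PILAF, this variant starts from a pilot $\pi_0=\pi_{\theta_0}$ with reward $r_0=r_{\theta_0}$ and requests one label per pair.

1. Draw $(x,a,b)$ with probability proportional to $\rho(x)\,\pi_0(a|x)\,\pi_0(b|x)\,\ell_{r_0}(x,a,b)^2$.
2. On a shortest route for $r_0$, pick edge $i$ with probability $h_i/\ell_{r_0}$, and label that edge.

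The policy is then fitted with the ordinary unweighted DPO loss. With one prompt and every route replaced by the direct edge, this is the symmetrized T-PILAF distribution.

## 4 Theoretical Analysis

We treat the gradient first and the fitted policy second. The proofs are in Appendix A.

### 4.1 Optimization Considerations

A sampler can only use responses that it is likely to generate. Call $z$ *$\epsilon$-common* if

$$\pi_\theta\big(\{y:|r^\star(x,y)-r^\star(x,z)|\le1\}\,\big|\,x\big)\ge\epsilon .$$

Let $\ell^\epsilon(x,a,b)$ be the least length, under $r^\star$, of a route whose interior points are $\epsilon$-common. Then $\ell_{r^\star}\le\ell^\epsilon\le h(\Delta r^\star)$, and $\ell^\epsilon=\ell_{r^\star}$ for small $\epsilon$. Write $D=|\Delta r^\star|$.

**Theorem 4.1 (Exact gradient alignment).** *For every $\theta$, every $r^\star$ and every $v\in(0,1]$, LADDER terminates almost surely and has the following properties.*

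*(i) Given $(x,a,b)$, the output $\hat\Delta$ has mean $\Delta r^\star$ and variance at most $v$. Consequently*

$$\nabla\mathcal L(\theta)=-\beta\,\nabla J(\pi_\theta),\qquad \mathbb E\|\hat g-g^\circ\|^2\le\tfrac v2\operatorname{tr}\Sigma_\theta .$$

*(ii) Simultaneously for all $\epsilon\in(0,1]$,*

$$\mathbb E[N\mid x,a,b]\le C\Big\{\frac{\ell^\epsilon(x,a,b)^2}{v}+B\log(2B)\Big\},\qquad B=\frac{\log^2(3+D)}{\epsilon}.\tag{6}$$

The first term of (6) pays for measuring a route and the second for finding it. The algorithm does not know $\epsilon$, so it attains the best trade-off for each pair.

**Corollary 4.2.** *Evaluate $\bar Z$, $\Lambda$ and $V$ at $(\pi_\theta,r^\star)$.*

*(a) $\mathbb EN\le C\bar Z/v$.*

*(b) $\limsup_{v\to0}v\,\mathbb EN\le C\Lambda^2$.*

*(c) Suppose $|r^\star|\le R$ with $R\ge1$, and at each prompt the sequence $\nu_j=\pi_\theta(j\le r^\star<j+1\mid x)$ is unimodal. Then*

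$$\mathbb EN\le C\Big\{\frac{1+V}{v}+R^2\log^2(2+R)\Big\}.$$

Exactness forces a departure from one label per pair. With a bounded number of labels, the mean of any estimator is a polynomial in the win probabilities, and hence is bounded in $r^\star$ (compare Chayti et al., 2026). By (2), $\nabla J$ is unbounded in $r^\star$ whenever $\Sigma_\theta\ne0$.

For the lower bounds, a *procedure* may choose prompts and pairs adaptively, generate responses for free, and be biased. Call $\psi$ *admissible* if $|\Delta\psi|\le\ell_{r^\star}(x,a,b)$ for all $x,a,b$. Define the shrinking neighborhood

$$\mathcal N_n=\{r^\star+t\psi:\ \psi\text{ admissible},\ |t|\le n^{-1/3}\}.$$

**Theorem 4.3 (Label complexity).** *Fix $\rho$, $r^\star$ and a full-support policy $\pi$. Consider procedures that use at most $n$ labels in expectation under every $r\in\mathcal N_n$, and let $n\to\infty$.*

*(a) For each $(x,a,b)$, every estimator $\hat\Delta$ satisfies*

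$$\sup_{r\in\mathcal N_n}\mathbb E_r(\hat\Delta-\Delta r)^2\ge(1-o(1))\,\frac{\ell_{r^\star}(x,a,b)^2}{n}.$$

*(b) There is a one-parameter policy class with $\pi_\theta=\pi$ at $\theta=0$ such that, at this point, every estimator $\hat g$ satisfies*

$$\sup_{r\in\mathcal N_n}\mathbb E_r\|\hat g-\beta\nabla J_r\|^2\ge(1-o(1))\,\frac{\underline\Lambda(\pi,r^\star)^2}{2n}\operatorname{tr}\Sigma_\theta .$$

*Here $J_r$ is the objective with oracle reward $r$.*

By (a), LADDER is optimal up to a universal constant for every pair as $v\to0$. By (b), estimating the gradient in some other way does not help in general. In particular, at $\pi_\theta=\pi^\star$ we have $g^\circ=0$, so Theorem 4.1(i) bounds the full mean squared error, and Corollary 4.2(b) matches (b).

At constant precision, finding a route can cost more than measuring it. The next result shows that this cost is also necessary, up to a factor $\widetilde O((1+D)^2)$.

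**Proposition 4.4.** *Fix $(x,a,b)$ with $D>0$. Let*

$$K=\sup_I\ \min\Big\{e^{|I|},\ \frac1{\pi_\theta(r^\star\in I\mid x)}\Big\},$$

*where $I$ ranges over nonempty open intervals between $r^\star(x,a)$ and $r^\star(x,b)$. With $v=1$, LADDER uses at most $CK(1+D)^2\log^2(3+D)$ labels and draws in expectation.*

*Conversely, suppose a procedure compares only $a$, $b$ and draws from $\pi_\theta$, and estimates $\Delta r$ with mean squared error at most $1$ for every reward $r$. Then under $r^\star$ its expected total number of labels and draws is at least $7K/8$.*

### 4.2 Statistical Considerations

Assume now that $\pi^\star=\pi_{\theta^\star}$ and that $\Sigma_\star:=\Sigma_{\theta^\star}$ is nonsingular. Measure the quality of the pilot by

$$\kappa=\kappa_1\kappa_2,\qquad\kappa_1=\max_{x,a,b}\frac{\sigma'(\Delta r_0)}{\sigma'(\Delta r^\star)},\qquad\kappa_2=\max_{x,y}\frac{\pi^\star(y|x)}{\pi_0(y|x)} .$$

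The factor $\kappa_1$ also appears in Feng et al. (2025). The factor $\kappa_2$ converts covariances under $\pi_0$ to covariances under $\pi^\star$.

**Theorem 4.5 (Value gap of P-LADDER).** *Let $\hat\pi$ be the DPO fit to $n$ labels from P-LADDER, under the regularity conditions of Theorem C.1. For every $t>0$,*

$$\limsup_{n\to\infty}\mathbb P\Big\{J(\pi^\star)-J(\hat\pi)>\frac{\kappa\,\Lambda(\pi_0,r_0)^2}{4\beta n}\,t\Big\}\le\mathbb P\{\chi^2_d>t\}.$$

As $\theta_0\to\theta^\star$, the numerator tends to $\Lambda(\pi^\star,r^\star)^2$. In the example of Section 2.3, comparison with (3) shows an improvement over T-PILAF by a factor of order at least $e^{2R}/R^4$, for every regular policy class.

**Theorem 4.6 (Statistical optimality).** *Fix $(\rho,\pi^\star,r^\star)$ and $d\ge1$. Replace the prompt space by $d$ equally likely copies, which leaves $\Lambda$ unchanged. There is a $d$-dimensional log-linear policy class, equal to $\pi^\star$ at $\theta=0$, with the following property. Let $J_\theta$ be the objective whose maximizer is $\pi_\theta$. Every procedure that uses $n$ labels and returns any policy $\hat\pi$ satisfies*

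$$\sup_{\|\theta\|_\infty\le n^{-1/3}}\mathbb E_\theta\big[J_\theta(\pi_\theta)-J_\theta(\hat\pi)\big]\ge(1-o(1))\,\frac{\underline\Lambda(\pi^\star,r^\star)^2\,d}{4\beta n}.$$

The best constant valid for all policy classes therefore lies between $\underline\Lambda^2$ and $\Lambda^2$. Their ratio is always below $6$ and tends to $1$ as $\Lambda\to\infty$. For finely spaced rewards with large variance, Lemma 2.1 gives the optimal gap explicitly:

$$(1+o(1))\,\frac{c_\star^2}{2}\cdot\frac{Vd}{\beta n},\qquad \frac{c_\star^2}{2}\approx1.138 .$$

## 5 Conclusion

Preference gradients can be aligned exactly with the oracle objective, and route length determines the price. The same quantity determines the best value-gap constant that holds across policy classes.

The results have several limits:

- They rely on the Bradley–Terry model with independent repeated labels.
- The constant in Theorem 4.1 is large and has not been optimized.
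- Away from the optimum, $\hat g$ also carries the sampling variance of $g^\circ$, which we have not tried to minimize.
- Theorems 4.3(b) and 4.6 are worst-case over policy classes. A design using the features of a particular class may do better.
- For P-LADDER we count labels, and not the computation of shortest routes.
- We report no experiments.

## References

- Chayti, El Bakkali, Saadi (2026). Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622.
- Chen, Chen, Sun, Zhang (2025). Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666.
- Chierichetti, Giacchini, Kumar, Lattanzi, Panconesi, Tani, Tomkins (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- DeGroot (1959). Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.* 30.
- Diaconis, Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.
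- Feng, Kwiatkowski, Zheng, Kempe, Duan (2025). PILAF: Optimal human preference sampling for reward modeling. arXiv:2502.04270.
- Gao et al. (2024). REBEL: Reinforcement learning via regressing relative rewards. *NeurIPS*.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Han, Goyal, Ma (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
- Huber (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms* 50.
- Olesker-Taylor, Zanetti (2024). An analysis of Elo rating systems via Markov chains. arXiv:2406.05869.
- Rafailov et al. (2023). Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- Shi, Zhou, Du (2024). The crucial role of samplers in online direct preference optimization. arXiv:2409.19605.
- Shi, Song, Zhou, Zhang, Fazel, Du (2025). Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. arXiv:2505.19770.
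- Sun, Boyd, Xiao, Diaconis (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48.
- Xu (2019). Optimal measurement network of pairwise differences. arXiv:1906.08599.

## A Proof of Main Results

We suppress the prompt when it is fixed. All lemmas are proved in Appendix B.

### A.1 Optimization Considerations: Proof of Theorem 4.1

#### A.1.1 Building Blocks

**Lemma A.1 (Run-length estimate).** *On a pair with reward gap $t$, we have $\mathbb EX=t$ and $\mathrm{Var}\,X\le4$. The expected number of labels is at most $h(t)^2$.*

The next lemma says that a route passes the probe rarely enough to offset its measurement cost. It holds for every route, so mistakes in the Build step need no separate cost analysis.

**Lemma A.2 (Probe).** *Let $h_i\ge2$, and let $G_i$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $2/h_i^2$. With $W=\sum_i\sqrt{G_i}$, for every $s>0$,*

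$$\mathbb E\Big[\mathbf 1\{W\le s\}\sum_i\frac{h_i^2}{\sqrt{G_i}}\Big]\le43\,s .$$

**Lemma A.3 (Ladder).** *There is a universal $C_0$ such that, if $a\ne b$ and $n\ge C_0B\log(2B)$, the ladder of round $n$ has length at most $4e^4\ell^\epsilon$ with probability at least $7/8$.*

#### A.1.2 Derivation of Theorem 4.1

The case $a=b$ is trivial, so fix $a\neq b$.

*Cost of one round.* Condition on reaching round $n$ and on its ladder. Building uses at most $n$ labels and probing at most $2n$. Two labels on edge $i$ disagree with probability $2/h_i^2$, so Lemma A.2 applies.

Put $s=\sqrt{vn}$. Since $W/(v\sqrt{G_i})\ge1$, we have $m_i\le5W/(v\sqrt{G_i})$. By Lemmas A.1 and A.2, the expected measurement cost is at most

$$\mathbb E\Big[\mathbf 1\{W\le s\}\sum_im_ih_i^2\Big]\le\frac{5s}{v}\cdot43s=215\,n .$$

So round $n$, if reached, costs at most $218n$ labels in expectation.

*Number of rounds.* Let $n_1$ be the least power of two with

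$$n_1\ge C_0B\log(2B)+(64e^4\ell^\epsilon)^2/v ,$$

and consider a round $n\ge n_1$. By Lemma A.3 its ladder has length at most $4e^4\ell^\epsilon$ with probability at least $7/8$. Jensen's inequality gives $\mathbb E\sqrt{G_i}\le h_i$. On such a ladder, Markov's inequality therefore gives $W\le64e^4\ell^\epsilon\le\sqrt{vn}$ with probability at least $15/16$.

Each such round thus ends the procedure with probability at least $3/4$. Termination follows, and

$$\mathbb E[N\mid x,a,b]\le218\Big(2n_1+n_1\sum_{j\ge1}2^j4^{-j}\Big)=654\,n_1 .$$

This proves (ii).

*Exactness.* Condition on everything before the Measure step. The route and the $m_i$ are then fixed, and the remaining labels are fresh. By Lemma A.1 and telescoping, $\hat\Delta$ has conditional mean $\Delta r^\star$. Its conditional variance is at most

$$\sum_i\frac4{m_i}\le\sum_i\frac{v\sqrt{G_i}}{W}=v .$$

The mean does not depend on the route, so both statements remain true given only $(x,a,b)$.

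Finally, $\hat g-g^\circ=\frac12(\hat\Delta-\Delta r^\star)\Delta\nabla r_\theta$ and $\mathbb E\|\Delta\nabla r_\theta\|^2=2\operatorname{tr}\Sigma_\theta$. Together with (2), this proves (i). ∎

### A.2 Proof of Corollary 4.2

Taking $\epsilon=1$ in (6), and using $\ell^1\le h(D)$ and $B\log(2B)\le Ch(D)^2$, we get

$$\mathbb E[N\mid x,a,b]\le Ch(D)^2/v .\tag{7}$$

Since $\mathbb Eh(D)^2=2\bar Z$, this proves (a). For (b), take $\epsilon=\min_{x,y}\pi_\theta(y|x)$. Then $\ell^\epsilon=\ell_{r^\star}$, and $B$ does not depend on $v$.

For (c), let $\epsilon$ be the smaller of the masses $\nu_j$ of the bins containing $a$ and $b$. At most $2R+2$ bins are nonempty, so $\mathbb E[1/\epsilon]\le8R$.

By unimodality, every bin between those of $a$ and $b$ has mass at least $\epsilon$, so its members are $\epsilon$-common. A route through one member of each gives $\ell^\epsilon\le h(2)(1+D)$.

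On the event $\{\epsilon\ge e^{-3R}\}$ we have $\log(2B)\le CR$. By (6) and $\mathbb ED^2=2V$, this event contributes at most

$$C(1+V)/v+CR\log^2(3+2R)\,\mathbb E[1/\epsilon].$$

Its complement has probability at most $8Re^{-3R}$. By (7), it contributes at most $CRe^{-R}/v\le C/v$. ∎

### A.3 Proof of Theorem 4.3

For admissible $\psi$, put $S(\psi)^2=\mathbb E(\Delta\psi)^2=2\,\mathbb E_x\mathrm{Var}_\pi[\psi]$. Let $\bar\ell=\max\ell_{r^\star}$.

**Lemma A.4 (A hard direction).** *Some admissible $\psi$ has $S(\psi)\ge\underline\Lambda(\pi,r^\star)$.*

**Lemma A.5 (Adaptive van Trees bound).** *Let $\psi$ be admissible, and let labels follow the reward $r^\star+t\psi$. Give $t$ the prior density $q(t)=\frac{15}{16\tau}(1-t^2/\tau^2)^2$ on $[-\tau,\tau]$. If a procedure uses $n$ labels on average under this prior, then every estimate $\hat t$ satisfies*

$$\mathbb E(\hat t-t)^2\ge\frac1{e^{\tau\bar\ell}\,n+10/\tau^2}.$$

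With $\tau=n^{-1/3}$, the right side is $(1-o(1))/n$. Estimating an affine function of $t$ with slope $c$ therefore has worst-case risk at least $(1-o(1))c^2/n$.

For (a), take $\psi(x,y)=\ell_{r^\star}(x,y,b)$ at the given prompt, and zero elsewhere. It is admissible by the triangle inequality. The slope of $\Delta r$ is $\ell_{r^\star}(x,a,b)$.

For (b), take $\psi$ from Lemma A.4 and $\pi_\theta\propto\pi e^{\theta\psi/\beta}$. At $\theta=0$ we have $\nabla r_\theta=\psi-\mathbb E_\pi[\psi|x]$, so $\Sigma_\theta=S(\psi)^2/2$. By (2), $\beta\nabla J_{r^\star+t\psi}$ is affine in $t$ with slope $\Sigma_\theta$. The claim follows from $\Sigma_\theta^2\ge\frac12\underline\Lambda^2\Sigma_\theta$. ∎

### A.4 Proof of Proposition 4.4

Assume $r^\star(b)<r^\star(a)$, and note that $1\le K\le e^D$.

*Upper bound.* Take $\epsilon=1/\{2K(1+D)\}$. Suppose an open interval $I$ between the two rewards contains no reward of an $\epsilon$-common response. Split $I$ into at most $1+D$ pieces of length at most $1$. Each piece has mass below $\epsilon$, so $I$ has mass at most $1/(2K)$. The definition of $K$ then forces $|I|\le\log K$.

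Apply (5), with $t=2$ and $\gamma=\log K$, to the set consisting of $a$, $b$ and the $\epsilon$-common responses between them. This gives $\ell^\epsilon\le2e\sqrt K(1+D/2)$. Also $\log(2B)\le C(1+D)$. Substituting in (6) proves the bound.

*Lower bound.* Fix $I=(u,w)$ and let $r'=r^\star+8\cdot\mathbf 1\{r^\star\ge w\}$. Run the procedure under $r^\star$ and $r'$ with the same internal randomness and draws, and with monotonically coupled labels.

The runs agree until the $r^\star$-run draws a response with reward in $I$, or sees a response with reward at most $u$ beat one with reward at least $w$. Each draw or label causes this with conditional probability at most

$$p=\max\{\pi_\theta(r^\star\in I),\ e^{-|I|}\}.$$

The two targets differ by $8$. By Chebyshev's inequality, the outputs differ with probability at least $7/8$. So the expected number of operations is at least $7/(8p)$. Take the supremum over $I$. ∎

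### A.5 Statistical Considerations

#### A.5.1 Proof of Theorem 4.5

Write $\ell=\ell_{r_0}$ and $\Lambda_0=\Lambda(\pi_0,r_0)$, and let $\mathcal I$ be the information matrix of one label. Fix $\xi\in\mathbb R^d$ and put $f=\xi^\top\nabla r_{\theta^\star}$. On the shortest route for $(x,a,b)$, let $f_i=f(z_i)-f(z_{i-1})$.

The label on edge $i$ has variance at least $1/(\kappa_1h_i^2)$, where $h_i$ is computed from $r_0$. With expectations over $x\sim\rho$ and $a,b\sim\pi_0$,

$$\xi^\top\mathcal I\,\xi\ \ge\ \frac1{\Lambda_0^2}\,\mathbb E\Big[\ell^2\sum_i\frac{h_i}{\ell}\cdot\frac{f_i^2}{\kappa_1h_i^2}\Big]=\frac1{\kappa_1\Lambda_0^2}\,\mathbb E\Big[\Big(\sum_ih_i\Big)\sum_i\frac{f_i^2}{h_i}\Big]\ \ge\ \frac{\mathbb E(\Delta f)^2}{\kappa_1\Lambda_0^2}.$$

The last step is Cauchy–Schwarz, together with $\sum_if_i=\Delta f$.

Next, $\mathbb E(\Delta f)^2=2\,\mathbb E_x\mathrm{Var}_{\pi_0}f$, and

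$$\mathrm{Var}_{\pi^\star}f\le\mathbb E_{\pi^\star}(f-\mathbb E_{\pi_0}f)^2\le\kappa_2\mathrm{Var}_{\pi_0}f .$$

Hence $\mathcal I\succeq2\Sigma_\star/(\kappa\Lambda_0^2)$, and in particular $\mathcal I$ is nonsingular. The limit in Theorem C.1 is therefore at most $\frac{\kappa\Lambda_0^2}{4\beta}\|\zeta\|^2$, where $\|\zeta\|^2\sim\chi^2_d$. ∎

#### A.5.2 Proof of Theorem 4.6

Take $\psi$ from Lemma A.4 with $\pi=\pi^\star$, and let $\tau=n^{-1/3}$. On copy $i$, use the reward $r^\star+\theta_i\psi$. Its optimal policy is $p_{\theta_i}$, where $p_u\propto\pi^\star e^{u\psi/\beta}$. These policies define $\pi_\theta$. Put

$$\Phi(u)=\mathbb E_x\log\mathbb E_{\pi^\star}e^{u\psi/\beta},\qquad s_\tau=\min_{|u|\le\tau}\beta^2\Phi''(u).$$

Since $\beta^2\Phi''(u)=\mathbb E_x\mathrm{Var}_{p_u}\psi$, we have $s_\tau\to S(\psi)^2/2$ as $\tau\to0$.

Let $\hat\pi_i$ be the output on copy $i$. Define $F_i(u)=u\,\mathbb E_x\mathbb E_{\hat\pi_i}[\psi]/\beta-\Phi(u)$, and let $\hat\theta_i$ maximize $F_i$ on $[-\tau,\tau]$. By strong concavity,

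$$\mathrm{KL}(\hat\pi_i\|p_{\theta_i})=\mathrm{KL}(\hat\pi_i\|p_{\hat\theta_i})+F_i(\hat\theta_i)-F_i(\theta_i)\ge\frac{s_\tau}{2\beta^2}(\hat\theta_i-\theta_i)^2 .$$

So the value gap is at least $\frac{s_\tau}{2\beta d}\|\hat\theta-\theta\|^2$.

Give the $\theta_i$ independent priors $q$. Let $n_i$ be the average number of labels on copy $i$, so that $\sum_in_i\le n$. Apply Lemma A.5 to $\theta_i$, treating the other coordinates and their labels as internal randomness. By convexity,

$$\mathbb E\|\hat\theta-\theta\|^2\ge\sum_i\frac1{e^{\tau\bar\ell}n_i+10/\tau^2}\ge\frac{d^2}{e^{\tau\bar\ell}n+10d/\tau^2}=(1-o(1))\frac{d^2}n .$$

Since $S(\psi)\ge\underline\Lambda$, the theorem follows. ∎

*Remark.* The same constant results from taking $\tau=c/\sqrt n$ and letting $n\to\infty$, then $c\to\infty$. In that case $n\|\hat\theta-\theta\|^2\le4dc^2$. The lower bound is therefore not caused by rare events, and can be compared with the limit law in Theorem 4.5.

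## B Proof of Auxiliary Results

### B.1 Proof of Lemma 2.1

By (4), every route has length at least $c_\star|\Delta r|$, and $\mathbb E(\Delta r)^2=2V$. The direct edge gives $\ell_r^2\le h(\Delta r)^2=2+e^{\Delta r}+e^{-\Delta r}$, which has mean $2\bar Z$.

For (5), assume $r(b)\le r(a)$ and start from $b$. At a point $u$, go to $a$ and stop if $r(a)-r(u)\le t$. Otherwise go to a response with the smallest reward that is at least $r(u)+t$. Every step has size at most $t+\gamma$, and every step but the last has size at least $t$. This proves (5).

By Minkowski's inequality, $\Lambda\le h(t+\gamma)(1+\sqrt{2V}/t)$. The last claim follows by taking $t$ to minimize $h(t)/t$. ∎

### B.2 Proof of Lemma A.1

The mean and the cost are known (DeGroot, 1959; Chayti et al., 2026). We use the Poisson embedding of Huber (2017), which also gives a uniform variance bound.

Let labels arrive at the times of a unit-rate Poisson process, and put $p=\sigma(t)$. The first wins of the two responses occur at independent times $E\sim\mathrm{Exp}(p)$ and $E'\sim\mathrm{Exp}(1-p)$. Hence $\log E'-\log E$ has mean $\log\frac p{1-p}=t$ and variance $2\sum_{j\ge1}j^{-2}<4$.

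Given the label sequence, $E$ and $E'$ have Gamma distributions with shapes $A$ and $A'$. The logarithm of a Gamma variable of shape $m$ has mean $H_{m-1}$ minus Euler's constant. So

$$X=\mathbb E[\log E'-\log E\mid\text{labels}],$$

which gives the mean and the variance bound. The expected cost is at most $\mathbb E[A+A']=1/p+1/(1-p)=h(t)^2$. ∎

### B.3 Proof of Lemma A.2

Let $p_i=2/h_i^2\le1/2$, $u_i=\min\{h_i/s,1\}$ and $U=\sum_iu_i$. First,

$$\mathbb E\Big[\frac{h_i^2}{\sqrt{G_i}}e^{-\sqrt{G_i}/s}\Big]=2\sum_{m\ge1}(1-p_i)^{m-1}m^{-1/2}e^{-\sqrt m/s}.$$

Dropping the geometric factor bounds this by $2\int_0^\infty m^{-1/2}e^{-\sqrt m/s}dm=4s$. Dropping the last factor instead, and using $(1-p_i)^{m-1}\le2e^{-p_im}$, bounds it by $4\Gamma(1/2)p_i^{-1/2}\le6h_i$. So it is at most $6su_i$.

Second, $\mathbb P\{\sqrt{G_i}\le h_i/2\}\le p_ih_i^2/4=1/2$. Since $e^{-u/2}\le1-u/3$ on $[0,1]$,

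$$\mathbb Ee^{-\sqrt{G_i}/s}\le\tfrac12(1+e^{-u_i/2})\le e^{-u_i/6}.$$

Now use $\mathbf 1\{W\le s\}\le e^{1-W/s}$ and independence. The expectation in the lemma is at most

$$e\sum_i6su_i\,e^{-(U-u_i)/6}\le6e^{7/6}s\,Ue^{-U/6}\le36e^{1/6}s<43s .\qquad∎$$

### B.4 Proof of Lemma A.3

Let $I$ be the closed interval between $r^\star(a)$ and $r^\star(b)$. Call the members of the list *rungs*.

*Accurate tests.* Call a test accurate if its win frequency is within $1/16$ of the win probability. There are at most $n$ tests. By Hoeffding's inequality, all are accurate except with probability $2ne^{-L_n/128}\le1/16$. Work on this event.

We have $\sigma(1)<\frac45-\frac1{16}$ and $\sigma(2)>\frac45+\frac1{16}$. So *above* implies a gap greater than $1$, *below* implies a gap less than $-1$, and *near* implies an absolute gap less than $2$.

For large $C_0$ we have $L_n\le n$. If the first test reports *near*, the ladder has length at most $h(2)<4\le2\ell^\epsilon$, and we are done.

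Otherwise, note that binary search tests both neighbors of each inserted point. The list therefore stays sorted, with consecutive gaps greater than $1$. It has $k\le D$ edges, and each draw takes at most $\lceil\log_2(D+2)\rceil$ tests.

*Enough draws.* Let $M=\lceil\epsilon^{-1}\log(16(D+1))\rceil$. The first test and the first $M$ draws use at most $CB\log(32n)$ labels. For large $C_0$ this is at most $n$, so all $M$ draws are processed.

*Covering.* Among the rewards in $I$ of $\epsilon$-common responses, choose a maximal set $Q$ with pairwise distances greater than $1$. Then $|Q|\le D+1$.

Regard the draws as an infinite i.i.d. sequence fixed in advance. Except with unconditional probability $(D+1)e^{-\epsilon M}\le1/16$, each point of $Q$ is within $1$ of the reward of one of the first $M$ draws. Accurate tests cannot place such a draw beyond an end of the list. It is therefore inserted, or is within $2$ of a rung. Hence every $\epsilon$-common reward in $I$ is within $1+1+2=4$ of a rung.

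*Length.* Let $\gamma_i$ be the gap of edge $i$. Trim $4$ from each end of its reward interval. This leaves disjoint, possibly empty, open intervals of lengths $(\gamma_i-8)_+$ that contain no $\epsilon$-common reward.

A route attaining $\ell^\epsilon$ must cross each of these intervals with a single edge. One edge may cross several, but $t\mapsto e^{t/2}-1$ is superadditive on $[0,\infty)$. By (4),

$$\sum_i\big(e^{(\gamma_i-8)_+/2}-1\big)\le\ell^\epsilon .$$

Since $k\le D\le\ell^\epsilon$, we conclude that

$$\sum_ih(\gamma_i)\le2e^4\sum_ie^{(\gamma_i-8)_+/2}\le2e^4(\ell^\epsilon+k)\le4e^4\ell^\epsilon .\qquad∎$$

### B.5 Proof of Lemma A.4

Write $\ell=\ell_{r^\star}$. At each prompt, let $o$ be a response of least reward, and set $\psi_1(y)=\ell(y,o)$. This is admissible by the triangle inequality.

Take $a\ne b$, named so that $r^\star(b)\le r^\star(a)$ and $a\ne o$. A shortest route from $o$ to $a$ has an edge $(u,w)$ with $r^\star(u)\le r^\star(b)\le r^\star(w)$.

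The function $h-2$ is convex and vanishes at $0$, so $h(s)+h(t)\le h(s+t)+2$ for $s,t\ge0$. Inserting $b$ into that edge therefore adds at most $2$ to the length. Hence $\ell(b,o)+\ell(a,b)\le\ell(a,o)+2$, which gives

$$\ell(a,b)\le|\Delta\psi_1|+2\cdot\mathbf 1\{a\ne b\}.$$

With $\alpha=\mathbb P\{a\ne b\}$, Minkowski's inequality yields $\Lambda\le S(\psi_1)+2\sqrt\alpha$. In particular, $S(\psi_1)\ge\Lambda-2$.

Every $\{\pm1\}$-valued function is admissible, because $\ell(a,b)\ge2$ for $a\ne b$. For independent uniform signs, $S^2$ has mean $2\alpha$. So some admissible $\psi_2$ has $S(\psi_2)\ge\sqrt{2\alpha}$. Then

$$\Lambda\le S(\psi_1)+\sqrt2\,S(\psi_2)\le(1+\sqrt2)\max\{S(\psi_1),S(\psi_2)\}.$$

The better of $\psi_1$ and $\psi_2$ proves the lemma. ∎

### B.6 Proof of Lemma A.5

Admissibility gives $|\Delta\psi|\le\min\{h(\Delta r^\star),\bar\ell\}$. By (4), the Fisher information about $t$ in any one label is

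$$\frac{(\Delta\psi)^2}{h(\Delta r^\star+t\Delta\psi)^2}\le e^{\tau\bar\ell}.$$

Truncate the procedure after $m$ labels. Its internal randomness, including generated responses, is independent of $t$. Given that randomness, there are finitely many transcripts, each with a smooth positive likelihood. The score $U_m$ is a sum of martingale differences, one for each label requested. So it has mean zero given $t$, and $\mathbb EU_m^2\le e^{\tau\bar\ell}n$. Direct calculation gives $\int q'^2/q=10/\tau^2$.

Clip $\hat t$ to $[-\tau,\tau]$, which cannot increase its risk, and let $\hat t_m=\hat t\,\mathbf 1\{N\le m\}$. Since $q(\pm\tau)=0$, integration by parts gives

$$\mathbb E\big[(\hat t_m-t)\,\big(U_m+q'(t)/q(t)\big)\big]=1 .$$

By Cauchy–Schwarz, $\mathbb E(\hat t_m-t)^2\ge(e^{\tau\bar\ell}n+10/\tau^2)^{-1}$. Let $m\to\infty$ and use bounded convergence. ∎

## C Supporting Theorem: Asymptotics of the DPO Estimator

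We use the following standard likelihood result. It is the unit-weight case of Feng et al. (2025, Theorems B.4 and 4.3 and their proofs).

**Theorem C.1.** *Let $\pi^\star=\pi_{\theta^\star}$, with $\theta^\star$ interior to the parameter set. Suppose $r_\theta$ and its first two derivatives are bounded and Lipschitz in $\theta$. Let $\hat{\mathcal L}_n$ be the average of $-\log\sigma\big(r_\theta(x,y^{\rm win})-r_\theta(x,y^{\rm lose})\big)$ over $n$ labeled triples $(x,a,b)$ drawn i.i.d. from $\mu$. Assume that*

$$\mathcal I=\mathbb E_\mu\big[\sigma'(\Delta r^\star)\,\Delta\nabla r_{\theta^\star}(\Delta\nabla r_{\theta^\star})^\top\big]$$

*is nonsingular, and that $\hat\theta\to\theta^\star$ and $\sqrt n\,\nabla\hat{\mathcal L}_n(\hat\theta)\to0$ in probability. Then $\sqrt n(\hat\theta-\theta^\star)\Rightarrow\mathcal N(0,\mathcal I^{-1})$, and*

$$n\{J(\pi^\star)-J(\pi_{\hat\theta})\}\ \Rightarrow\ \frac1{2\beta}\,\zeta^\top\mathcal I^{-1/2}\,\Sigma_\star\,\mathcal I^{-1/2}\zeta,\qquad\zeta\sim\mathcal N(0,I_d).$$
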